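\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\Vert#1\Vert}

\title{Two steady states generically identify the kernel and the potential of an aggregation--diffusion equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

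\begin{document}
\maketitle

\begin{abstract}
Aggregation--diffusion models must often be calibrated from equilibrium data alone. Loman, Salmaniw, Le\'on Villares, Carrillo and Baker showed that two steady states on the circle determine the interaction kernel and the external potential, under the hypothesis that they differ in every nonzero Fourier mode. Here, we remove this hypothesis for generic potentials. In every dimension, for every even integrable kernel, and for all potentials outside a meagre and Gaussian-null set, any two distinct steady states determine both functions. One exceptional set serves for all interaction strengths. Profiles taken at different strengths also suffice, apart from countably many pairs, and the strengths themselves can generically be recovered. For even potentials, including zero, and generic kernels, we characterise the even profiles that determine the kernel. Finally, for Gaussian potentials with a power-law spectrum, we prove that recovery is H\"older stable and find the exact range of H\"older exponents.
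\end{abstract}

\section{Introduction}

Aggregation--diffusion equations describe populations whose members move at random, respond to their surroundings, and attract or repel each other. They are used for cell sorting, synchronisation and opinion formation, and arise as mean-field limits of interacting diffusions~\cite{CGPS}. Two functions specify such a model: an interaction kernel $W$ and an external potential $V$. Usually neither can be measured, and often the population is seen only after it has settled. This leads to the inverse problem of determining $W$ and $V$ from steady states.

The closest earlier result is due to Loman et al.~\cite[Theorem 3.2]{LSLCB}, who considered $H^2$ coefficients on the circle. They proved that one profile determines the kernel if $V$ is known and the profile has no vanishing Fourier coefficient, that one profile never determines both functions, and that two profiles determine both if they differ in every nonzero mode. The positive statements impose infinitely many conditions on solutions of a nonlinear equation, and the theorem does not say when these conditions hold. The same paper recovers $(W,V)$ numerically from profiles at different interaction strengths. It also leaves open a rigorous link between the spectrum of a profile and the information that it carries.

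Hypotheses of this type recur throughout the subject. For time-dependent data, the stability estimates of Nickl, Pavliotis and Ray~\cite{NPR} and of Castre and Nickl~\cite{CN} require a lower bound on the Fourier coefficients of the initial state, while Monteiro and Oliveira~\cite{MO} assume that the coefficients of the observed density do not vanish. Deconvolution from an invariant density on the line rests on control of its Fourier transform~\cite{ABPPZ}. For equilibria of finite particle systems, Hao, Maggioni and Zhong~\cite{HMZ} obtain identifiability up to scale when a null space built from the data is one-dimensional. An initial state may be prepared so as to meet such a condition. A steady state is selected by the equation, so the condition has to be proved.

In this work, we prove it for every kernel and for generic potentials, in all dimensions and for all interaction strengths at once (Theorem~\ref{thm:main}). The main obstacle is that two distinct steady states might coincide on a large set, since no unique continuation principle is available for a general kernel. We overcome this by computing a Fredholm index that detects whether the coincidence set has positive measure. We then treat even potentials and unknown strengths (Theorems~\ref{thm:even} and~\ref{thm:strengths}). Finally, we show that the spectrum of the data determines the worst-case reconstruction error up to constants, and we compute the sharp H\"older exponent for Gaussian potentials (Proposition~\ref{prop:modulus} and Theorem~\ref{thm:holder}).

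\section{The aggregation--diffusion equation}\label{sec:model}

On the torus $\T=\R^d/\Z^d$, with $d\ge1$, we consider
\begin{equation}\label{eq:pde}
\partial_tu=\Delta u+\kappa\nabla\cdot(u\nabla[W*u])+\nabla\cdot(u\nabla V),\qquad\kappa\ge0 .
\end{equation}
Let $\cC$ be the space of real continuous functions on $\T$. We write $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$, and $L^2_0$ for its mean-zero subspace. We set $e_k(x)=e^{2\pi ik\cdot x}$ and $\wh g(k)=\int g\,e_{-k}$.

Additive constants in $W$ and $V$ play no role. A \emph{kernel} is therefore an even, real, mean-zero function in $L^1(\T)$, and a \emph{potential} is a mean-zero element of $\cC$. Top-hat and integrable singular kernels are allowed. A \emph{steady state}, or \emph{profile}, for $(\kappa W,V)$ is a positive $u\in\cC$ of unit mass such that
\begin{equation}\label{eq:ss}
\log u+\kappa W*u+V\quad\text{is constant.}
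\end{equation}
This is the usual fixed-point form of the stationary problem for Equation~\eqref{eq:pde}. It is equivalent to the differential form under the assumptions of~\cite{LSLCB} (see also~\cite{CGPS}), and for rougher coefficients we adopt it as the definition.

The \emph{bifurcation diagram} of $(W,V)$ is the set of all such pairs $(\kappa,u)$ with $\kappa>0$. The substitution $m=\kappa u$ identifies it with the set of positive solutions, of any mass, of
\begin{equation}\label{eq:m}
\log m+W*m+V=\mu,\qquad\mu\in\R .
\end{equation}
The linearisation is $L_m\eta=\eta/m+W*\eta$, which is symmetric on $L^2$. For any $\varepsilon>0$ we can write $W=W_0+W_1$, where $W_0$ is a trigonometric polynomial and $\norm{W_1}_{L^1}<\varepsilon$. Hence convolution with $W$ is compact, and $L_m$ is Fredholm of index zero, on both $\cC$ and $L^2$. Moreover,
\begin{equation}\label{eq:reg}
\varphi\in L^2\ \text{ and }\ L_m\varphi\in\cC\quad\Longrightarrow\quad\varphi\in\cC .
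\end{equation}
Indeed, $\varphi+m\,(W_1*\varphi)$ is then continuous, and for small $\varepsilon$ the Neumann series for $\varphi$ converges in both spaces.

We call a steady state \emph{nondegenerate} if the index-zero operator
\begin{equation}\label{eq:lin}
L^2_0\times\R\to L^2,\qquad(\eta,a)\mapsto\eta/u+\kappa W*\eta-a,
\end{equation}
is injective. It is then invertible, and by~\eqref{eq:reg} so is its restriction to continuous functions. Writing the inverse as $\xi\mapsto(R\xi,a(\xi))$, we have
\begin{equation}\label{eq:R}
R\xi=u\,\bigl(\xi-\kappa W*R\xi+a(\xi)\bigr).
\end{equation}
Thus $R$ is multiplication by $u$ plus a compact operator. It is symmetric, its null space consists of the constants, and it varies continuously in operator norm with $u\in\cC$. By the analytic implicit function theorem~\cite{BT}, $u$ extends to a locally unique real-analytic function of $V$, with $u'(V)=-R$.

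To describe generic coefficients, we fix two separable Banach spaces. The space $X$ consists of potentials, embeds continuously in $\cC$, and contains the mean-zero trigonometric polynomials. The space $Y$ consists of kernels, embeds continuously in $L^1$, and contains the even mean-zero trigonometric polynomials as a dense subspace. The $H^2$ classes of~\cite{LSLCB}, normalised to have mean zero, are examples.

A subset of a separable Banach space is \emph{thin} if it is covered by countably many zero sets of real-analytic functions, each defined on an open ball and not identically zero. A property is \emph{generic} if it holds outside a thin set. The next two lemmas are proved in Supplementary Information~\ref{sup:generic}.

\begin{lemma}\label{lem:select}
Let $Z,Z_1,Z_2$ be separable Banach spaces.
\begin{enumerate}[(a)]
\item A thin subset of $Z$ is meagre, and is null for every Gaussian measure with full support.
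\item Let $O\subset Z_1\times Z$ be open, and let $F:O\to Z_2$ be analytic with $\partial_yF(y,z)$ Fredholm. If the set of $z$ for which $F(y,z)=0$ has a solution in $O$ is not thin, then there is a solution $y(z)$ that is analytic on an open ball of $Z$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:nondeg}
Fix a kernel $W$ and $\kappa\ge0$. For generic $V\in X$, every steady state is nondegenerate.
\end{lemma}

\section{Structural identifiability}\label{sec:ident}

We first suppose that the profiles are observed exactly. We use the global notion of identifiability from~\cite{LSLCB}, applied at the true model.

\begin{definition}[Structural identifiability]
Given profiles \emph{identify} a list of unknown components if no other values of those components make all of the profiles steady states, the remaining components being held fixed.
\end{definition}

The competing values range over all kernels and potentials. They need not be generic or close to the true ones. For two profiles at known strengths $\kappa_1,\kappa_2$, put
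\[
D=\kappa_1u_1-\kappa_2u_2=m_1-m_2 .
\]
By Equation~\eqref{eq:ss}, both profiles remain steady for $(W+Q,V+P)$ exactly when $Q*D=0$ and $P=-\kappa_2Q*u_2$. Taking Fourier coefficients, and using $Q=\cos(2\pi k\cdot x)$ for necessity, gives
\begin{equation}\label{eq:crit}
(u_1,u_2)\text{ identify }(W,V)\quad\Longleftrightarrow\quad\wh D(k)\ne0\ \text{ for all }k\ne0 .
\end{equation}
In the same way, when $V$ is known, $u$ identifies the effective kernel $\cW=\kappa W$ if and only if $\wh u(k)\neq0$ for all $k$. This calculation is the argument of~\cite{LSLCB}, which builds on~\cite{SB}. Our main result shows that its conditions are generically satisfied.

\begin{theorem}\label{thm:main}
Let $d\ge1$, let $W$ be any kernel, and let $\ell$ be any straight line in $\R^2$. There is a thin set $\mathcal N\subset X$ such that the following statements hold for every $V\in X\setminus\mathcal N$.
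\begin{enumerate}[(i)]
\item \textbf{Any profile identifies $\cW$.} For every $\kappa>0$, every steady state satisfies $\wh u(k)\ne0$ for all $k$. It therefore identifies $\cW$ when $V$ is known.
\item \textbf{Any two profiles identify $(\cW,V)$.} For every $\kappa>0$, any two distinct steady states satisfy $\wh u_1(k)\ne\wh u_2(k)$ for all $k\ne0$. They therefore identify $(\cW,V)$.
\item \textbf{Profiles at different strengths identify $(W,V)$.} With at most countably many exceptions, each pair of distinct points $(\kappa_1,u_1)$, $(\kappa_2,u_2)$ of the bifurcation diagram identifies $(W,V)$. No exceptional pair has $(\kappa_1,\kappa_2)\in\ell$.
\end{enumerate}
\end{theorem}

Because $\mathcal N$ does not depend on $\kappa$, the theorem covers unstable profiles, profiles at a fold, and pairs that lie arbitrarily close together. Two profiles is the smallest possible number, by~\cite[Theorem 3.2(ii)]{LSLCB}. Part~(iii) applies even when the steady state is unique at each strength. For a vertical line $\ell$, it says that a reference profile at a prescribed strength can be paired with \emph{any} other point of the diagram. This is the design tested numerically in~\cite[Section 5.3]{LSLCB}.

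\subsection{Proof of Theorem~\ref{thm:main}}

A countable union of thin sets is thin, so we may fix one mode $k\ne0$. In each part we suppose that the conclusion fails for a set of potentials that is not thin. Lemma~\ref{lem:select} then supplies an analytic family of counterexamples, which we differentiate.

\subsubsection*{(i) Any profile identifies $\cW$}

Here we obtain an analytic solution $(m(V),\mu(V))$ of Equation~\eqref{eq:m} on a ball, with $\wh m(k)=0$ throughout. At any point of the ball, the operator
\[
\{\eta\in L^2:\wh\eta(k)=0\}\times\R\to L^2,\qquad(\eta,a)\mapsto L_m\eta-a,
\]
is Fredholm of index $-2+1=-1$. It sends $(m'(V)\xi,\mu'(V)\xi)$ to $-\xi$ for each $\xi\in X$, and it sends $(0,1)$ to $-1$. Its range is therefore dense as well as closed. A surjective operator cannot have negative index, which proves~(i).

\subsubsection*{(ii) Any two profiles identify $(\cW,V)$}

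A pair of distinct points of the diagram violates~\eqref{eq:crit} at the mode $k$ exactly when $y=(m_1,m_2,\mu_1,\mu_2)$ solves
\begin{equation}\label{eq:bad}
\log m_j+W*m_j+V-\mu_j=0\quad(j=1,2),\qquad\wh m_1(k)-\wh m_2(k)=0,
\end{equation}
in the open set where $m_1,m_2>0$ and $m_1\ne m_2$. The derivative $J(y)$ of this system with respect to $y$ maps $\cC^2\times\R^2$ to $\cC^2\times\mathbb C$, and is Fredholm of real index zero. Write $L_j=L_{m_j}$, and define
\begin{gather*}
\cD=\{\zeta=(\eta_1,\eta_2,a_1,a_2)\in L^2\times L^2\times\R^2:\ \wh\eta_1(k)=\wh\eta_2(k)\},\\
S\zeta=(L_1\eta_1-a_1)-(L_2\eta_2-a_2),\qquad A\zeta=(L_1\eta_1-a_1,\ S\zeta).
\end{gather*}
The following lemma is the central step.

\begin{lemma}\label{lem:index}
Suppose that $y(V)$ is an analytic solution of Equation~\eqref{eq:bad} on a ball $U\subset X$. Then there is $V\in U$ at which $D=m_1-m_2$ is nonzero almost everywhere and $A:\cD\to L^2\times L^2$ is bijective.
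\end{lemma}

\begin{proof}
Consider the set on which the two densities always coincide,
\[
E=\{x\in\T:\ D(V)(x)=0\text{ for all }V\in U\}.
\]
Its complement $E^c$ is open and nonempty. For each $x\in E^c$, the set $\{V\in U:D(V)(x)=0\}$ is thin. Choose a Gaussian measure with full support in $X$. By Lemma~\ref{lem:select}(a) and Fubini's theorem, there is $V\in U$ with $D(V)\ne0$ almost everywhere on $E^c$. We fix this $V$.

Let $\cD_E\subset\cD$ be the subspace on which $\eta_1=\eta_2$ almost everywhere on $E$. Let $\cG\subset L^2$ consist of the functions that are almost everywhere constant on $E$, and let $\Pi$ be the orthogonal projection onto $\cG$. We study
\[
A_E:\cD_E\to L^2\times\cG,\qquad A_E\zeta=(L_1\eta_1-a_1,\ \Pi S\zeta).
\]

We first compute its index. The map
\[
(\eta_1,\eta_2)\mapsto\bigl(\eta_1/m_1,\ (\eta_1/m_1-\eta_2/m_2)|_{E^c}\bigr)
\]
is an isomorphism from the pairs that agree on $E$ onto $L^2\times L^2(E^c)$. The convolution terms are compact. The unknowns $a_1,a_2$ raise the index by two. The constraint at the mode $k$ lowers it by two, since $\cos(2\pi k\cdot x)$ and $\sin(2\pi k\cdot x)$ are linearly independent on the open set $E^c$. Finally, $\cG$ equals $L^2(E^c)$ if $|E|=0$ and $L^2(E^c)\oplus\R\one_E$ otherwise. Hence $A_E$ is Fredholm and
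\begin{equation}\label{eq:index}
\operatorname{ind}A_E=\begin{cases}0,&|E|=0,\\-1,&|E|>0.\end{cases}
\end{equation}

We next show that $A_E$ is surjective. For $\xi\in X$, the vector $y'(V)\xi$ belongs to $\cD_E$ by the definition of $E$. Differentiating Equation~\eqref{eq:bad} gives the first of the identities
\begin{equation}\label{eq:tangent}
A\,y'(V)\xi=(-\xi,0),\qquad A(0,0,1,1)=(-1,0).
\end{equation}
The closed range of $A_E$ thus contains $L^2\times\{0\}$. Any vector orthogonal to the range has the form $(0,\varphi)$, where $\varphi\in\cG$ and $\langle\varphi,S\zeta\rangle=0$ for all $\zeta\in\cD_E$. For $\zeta=(\eta,\eta,0,0)$, with $\eta\in L^2$ arbitrary, the convolutions cancel and we obtain
\[
\varphi\,(1/m_1-1/m_2)=0 .
\]
Hence $\varphi=0$ almost everywhere on $E^c$. The choice $\zeta=(0,0,1,0)$ gives $\int\varphi=0$. Since $\varphi$ is constant on $E$, it follows that $\varphi=0$.

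Thus $A_E$ is surjective, and Equation~\eqref{eq:index} forces $|E|=0$. Then $A=A_E$ is surjective with index zero, and so is bijective.
\end{proof}

We now exclude exceptional pairs over any fixed line $b_1\kappa_1+b_2\kappa_2=b_0$, where $(b_1,b_2)\ne(0,0)$. Append the equation $b_1\int m_1+b_2\int m_2=b_0$ to~\eqref{eq:bad}. Suppose that the enlarged system has an analytic solution on a ball, and take $V$ from Lemma~\ref{lem:index}.

The functional $\lambda(\zeta)=b_1\int\eta_1+b_2\int\eta_2$ is nonzero on $\cD$, as constant $\eta_j$ show. Since $A$ is bijective, $\lambda(\zeta)=\langle(\varphi_0,\varphi),A\zeta\rangle$ for some nonzero $(\varphi_0,\varphi)\in L^2\times L^2$. Now $\lambda$ annihilates $y'(V)\xi$ and $(0,0,1,1)$, so Equation~\eqref{eq:tangent} gives $\varphi_0=0$. Therefore $\varphi\ne0$ and
\[
\langle\varphi,S\zeta\rangle=b_1\int\eta_1+b_2\int\eta_2\qquad\text{for all }\zeta\in\cD .
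\]
Varying $a_1$ gives $\int\varphi=0$. Varying $\eta_1$ alone, subject to $\wh\eta_1(k)=0$, shows that $L_1\varphi-b_1$ is a combination of $e_k$ and $e_{-k}$. Hence $\varphi$ is continuous, by~\eqref{eq:reg}. Varying $\eta_1=\eta_2$ gives
\[
\varphi\,(1/m_1-1/m_2)=b_1+b_2\qquad\text{on }\T .
\]
A continuous function of mean zero vanishes somewhere, so $b_1+b_2=0$. As $D\ne0$ almost everywhere, we conclude that $\varphi=0$, a contradiction.

For generic $V$, there is therefore no exceptional pair over the line. The diagonal $\kappa_1=\kappa_2$ gives~(ii), and the line $\ell$ gives the last assertion of~(iii).

\subsubsection*{(iii) Profiles at different strengths identify $(W,V)$}

Add to Equation~\eqref{eq:bad} a nonzero unknown $\zeta\in\cC^2\times\R^2$ and the equation $J(y)\zeta=0$. The derivative of the new system in $(y,\zeta)$ is block triangular with diagonal blocks $J(y)$, so it is Fredholm. If it had an analytic solution on a ball, then $\zeta(V)$ would be a nonzero element of $\ker A$ at every point of the ball. This contradicts Lemma~\ref{lem:index}.

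Consequently, for generic $V$, the index-zero operator $J(y)$ is invertible at every solution of Equation~\eqref{eq:bad}. The solutions are then isolated in a separable space, and so there are at most countably many. This proves Theorem~\ref{thm:main}.\qed

\medskip
Both kinds of exception in the theorem occur. Take $V=0$, $W=-\cos(2\pi x_1)$ and $\kappa$ large. There is a steady state proportional to $e^{c\cos(2\pi x_1)}$ with $c\ne0$~\cite{CGPS}, and it agrees with its translate by half a period at every mode with $k_1$ even. Thus~(ii) cannot hold for all potentials. For~(iii), Proposition~\ref{prop:sharp} gives a kernel and a nonempty \emph{open} set of potentials with an exceptional pair. The words ``countably many'' therefore cannot be replaced by ``no''.

Our proof belongs to the tradition of genericity arguments that began with Smale's extension of Sard's theorem~\cite{Smale}; see~\cite{Joly} for measure-theoretic versions. Lemmas~\ref{lem:select} and~\ref{lem:nondeg} are analytic variants of these standard tools. The new ingredient is Lemma~\ref{lem:index}, which takes the place of unique continuation.

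\section{Structural identifiability for even potentials and unknown strengths}

Theorem~\ref{thm:main} does not address a prescribed potential such as $V=0$, which is used in many of the experiments of~\cite{LSLCB}. Its third part also assumes that the strengths are known. We consider these two points in turn.

\subsection{An even profile misses only the modes excluded by its periods}

We now fix the potential and let the kernel be generic.

\begin{theorem}\label{thm:even}
Let $V$ be any even potential, possibly zero. For generic $\cW\in Y$ and every even steady state $u$ for $(\cW,V)$, the set $\{k:\wh u(k)\ne0\}$ is a subgroup of $\Z^d$. Consequently, when $V$ is known, $u$ identifies $\cW$ if and only if no nonzero translation of $\T$ leaves $u$ invariant.
\end{theorem}

On the circle, an even profile of least period $1/n$ thus determines exactly those coefficients $\wh\cW(k)$ for which $n$ divides $k$.

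\begin{proof}
The set in question is symmetric and contains $0$. Fix $k,l$ with $k,l,k+l\ne0$. We apply Lemma~\ref{lem:select} to even functions, with $\cW$ as the parameter. It suffices to exclude an analytic family $u(\cW)$ of even steady states, defined on a ball $U\subset Y$, for which $\wh u(k)\wh u(l)\ne0$ and $\wh u(k+l)=0$ throughout.

Let $\Lambda$ be the set of modes $n$ for which $\wh u(n)$ is not identically zero on $U$. Let $\cA$ be the closed span in $L^2$ of $\cos(2\pi n\cdot x)$, $n\in\Lambda$, and put $\cA_0=\cA\cap L^2_0$. For a dense set of $\cW\in U$, we have $\wh u(n)\ne0$ for all $n\in\Lambda$. Fix such a $\cW$. For $Q\in Y$, the derivative $\eta=u'(\cW)Q$ lies in $\cA_0$ and satisfies
\begin{equation}\label{eq:even}
\eta/u+\cW*\eta=-Q*u+\text{constant}.
\end{equation}
Both convolutions belong to $\cA_0$, and the functions $Q*u$ are dense in $\cA_0$. The compression of $\eta\mapsto\eta/u+\cW*\eta$ to $\cA_0$ is a coercive operator plus a compact one, so it has index zero. By Equation~\eqref{eq:even} its range is dense, and it is therefore invertible. Hence the derivatives $\eta$ are dense in $\cA_0$.

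Equation~\eqref{eq:even} also shows that $\eta/u\in\cA$. Since $\cA=\cA_0+\R u$ and $1\in\cA$, multiplication by $1/u$ preserves $\cA$. So does multiplication by $u$, which is a uniform limit of polynomials in $1/u$. By continuity, $u(\cW)\cA\subset\cA$ on all of $U$. Differentiating gives $\eta\cA\subset\cA$, and density then gives
\[
\cos(2\pi k\cdot x)\cos(2\pi l\cdot x)\in\cA .
\]
This product has a positive coefficient at $k+l$, although $k+l\notin\Lambda$. The contradiction proves the first assertion.

A subgroup of $\Z^d$ is proper exactly when all its characters equal $1$ at some nonzero point of $\T$. Such a point is the same thing as a period of $u$, which proves the second assertion.
\end{proof}

\subsection{The strengths can be recovered together with $W$ and $V$}

Two profiles supply two complex equations at each mode. The potential contributes one complex unknown, but an even kernel contributes only one real unknown. This leaves room for a second kernel.

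\begin{theorem}\label{thm:strengths}
\leavevmode
\begin{enumerate}[(i)]
\item \textbf{Unknown strengths.} Fix $\kappa_1,\kappa_2>0$ and any kernel with $\norm{W}_{L^1}=1$. For generic $V\in X$, any two distinct profiles $u_1,u_2$ at these strengths identify $(\kappa_1,\kappa_2,W,V)$ among all positive strengths, normalised kernels and potentials.
\item \textbf{Two unknown kernels.} For generic $(\cW_1,\cW_2,V)\in Y\times Y\times X$, any two distinct profiles $u_1,u_2$, with $u_j$ steady for $(\cW_j,V)$, identify all three functions.
\end{enumerate}
\end{theorem}

The proof concerns the determinants $\Theta_k=\operatorname{Im}\bigl(\wh u_1(k)\overline{\wh u_2(k)}\bigr)$.

\begin{lemma}\label{lem:phase}
Fix kernels $\cW_1,\cW_2$. For generic $V\in X$, any two distinct profiles, with $u_j$ steady for $(\cW_j,V)$, satisfy $\Theta_k\ne0$ for all but finitely many $k$. If both kernels are trigonometric polynomials, this holds for all $k\ne0$.
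\end{lemma}

\begin{proof}
By Lemma~\ref{lem:nondeg}, we need only consider nondegenerate profiles. By separability, the pairs of such profiles lie on countably many analytic families over balls of $X$, along which $u_1\ne u_2$. We discard the zero set of each $\Theta_k$ that is not identically zero on its family. It remains to determine when $\Theta_k\equiv0$ on a family.

By Theorem~\ref{thm:main}(i), we can fix a point of the ball at which no $\wh u_1(k)$ vanishes. Suppose that $k\neq0$ and $\Theta_k\equiv0$. At this point, write $\wh u_1(k)=\rho e^{i\vartheta}$ and $\wh u_2(k)=t\rho e^{i\vartheta}$ with $t\in\R$, and put $\sigma=\sin(2\pi k\cdot x+\vartheta)$. The derivative of $\Theta_k$ in the direction $\xi$ is $\rho\langle\sigma,(tR_1-R_2)\xi\rangle$. The operators $R_j$ are symmetric with values in $L^2_0$, so
\begin{equation}\label{eq:phase}
R_2\sigma=tR_1\sigma .
\end{equation}

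By Equation~\eqref{eq:R} and compactness, this implies $\norm{(u_2-tu_1)\sigma}^2\le(1+t^2)\,o(1)$ as $|k|\to\infty$, uniformly in $t$ and $\vartheta$. On the other hand, the Riemann--Lebesgue lemma gives
\[
\norm{(u_2-tu_1)\sigma}^2=\tfrac12\norm{u_2-tu_1}^2+(1+t^2)\,o(1).
\]
Distinct probability densities are linearly independent, so $\norm{u_2-tu_1}^2\ge c(1+t^2)$ with $c>0$. Hence $|k|$ is bounded.

Now let both kernels be trigonometric polynomials. By Equation~\eqref{eq:R}, $R_j\sigma=u_jq_j$ for trigonometric polynomials $q_j$, which are nonzero because $\sigma$ is not constant. Also $u_1/u_2=e^h$ for a nonconstant real trigonometric polynomial $h$. Equation~\eqref{eq:phase} becomes $q_2=tq_1e^h$, which is impossible by Lemma~\ref{lem:exp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strengths}]
Suppose that each $u_j$ is also steady for $(\cW_j+Q_j,V+P)$. Then $Q_1*u_1=Q_2*u_2=-P$. Since the coefficients $\wh Q_j(k)$ are real,
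\begin{equation}\label{eq:twoQ}
\Theta_k\ne0\quad\Longrightarrow\quad\wh Q_1(k)=\wh Q_2(k)=\wh P(k)=0 .
\end{equation}

For~(i), Lemma~\ref{lem:phase} provides a mode with $\wh W(k)\ne0$ and $\Theta_k\ne0$, whether the spectrum of $W$ is finite or infinite. Let $(\kappa_1^\dagger,\kappa_2^\dagger,W^\dagger,V^\dagger)$ fit the same profiles. By~\eqref{eq:twoQ}, $\kappa_j^\dagger\wh{W^\dagger}(k)=\kappa_j\wh W(k)$ for $j=1,2$. Hence $\kappa_j^\dagger=t\kappa_j$ for a common $t>0$. Theorem~\ref{thm:main}(iii), with a line through $(\kappa_1,\kappa_2)$, now gives $(tW^\dagger,V^\dagger)=(W,V)$. The normalisation forces $t=1$.

For~(ii), fix $k\ne0$. Suppose that the triples admitting distinct profiles with $\Theta_k=0$ do not form a thin set. By Lemma~\ref{lem:select}, they contain a ball. We can then fix trigonometric polynomials $\cW_1,\cW_2$ for which such profiles exist for an open set of $V$, contrary to Lemma~\ref{lem:phase}. Thus, generically, $\Theta_k\ne0$ for all $k\ne0$, and~\eqref{eq:twoQ} completes the proof.
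\end{proof}

\section{Stability of recovery from perturbed profiles}\label{sec:stab}

With uniqueness settled, we ask how far a model can be from the truth if it reproduces the profiles to within an error $\delta$. Fix a kernel $W$ and numbers $\kappa_1>0$, $\kappa_2\ge0$, $\beta>0$ and $M\ge2$. Let $u_j$ be steady for $(\kappa_jW,V)$, and recall that $D=\kappa_1u_1-\kappa_2u_2$. For mean-zero $Q$, set $\norm{Q}_{H^s}^2=\sum_{k\ne0}|k|^{2s}|\wh Q(k)|^2$.

A \emph{competitor} consists of a kernel $Q$, a potential $P$, and steady states $v_j$ for $(\kappa_j(W+Q),V+P)$, subject to the prior bounds $\norm{Q}_{H^\beta}\le M$ and $v_j\ge u_j/M$. The worst-case error is the supremum over competitors
\[
\omega(\delta)=\sup\bigl\{\norm{Q}+\norm{P}:\ \norm{v_1-u_1}+\norm{v_2-u_2}\le\delta\bigr\}.
\]
When $\kappa_2=0$, the competitors used in our lower bounds have $P=0$. The results of this section therefore also hold for one profile and a known potential, with $D=\kappa_1u_1$.

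\subsection{The spectrum of the data determines the worst-case error}

It was proposed in~\cite[Section 5.2]{LSLCB} that the spectrum of a profile governs its information content. The following elementary comparison is one precise form of that proposal. Related convolution estimates for time-dependent data appear in~\cite{NPR}. Define
\[
\omega_D(\delta)=\sup\Bigl\{\norm{Q}:\ Q\text{ a kernel},\ \norm{Q}_{H^\beta}\le M,\ \sum_k|\wh D(k)|^2|\wh Q(k)|^2\le\delta^2\Bigr\}.
\]

\begin{proposition}\label{prop:modulus}
If $u_1$ is nondegenerate, there is $C\ge1$ such that $C^{-1}\omega_D(\delta)\le\omega(\delta)\le C\omega_D(\delta)$ for all $0<\delta\le1$.
\end{proposition}

\begin{proof}
For a competitor at distance at most $\delta$, subtracting the stationary equations gives
\[
\kappa_jQ*u_j+P=\text{constant}-(\log v_j-\log u_j)-\kappa_j(W+Q)*(v_j-u_j).
\]
The left side has mean zero, so the prior bounds show that its norm is at most $C\delta$. Hence $\norm{Q*D}\le C\delta$ and $\norm{P}\le C\delta+\kappa_2\norm{Q}$. Scaling gives $\omega_D(C\delta)\le C\omega_D(\delta)$ for $C\ge1$, and testing with a single mode gives $\delta\le C\omega_D(\delta)$. The upper bound follows.

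Conversely, let $Q$ be small in $L^1$, and take $P=-\kappa_2Q*u_2$ and $v_2=u_2$. The implicit function theorem gives a steady state $v_1=u_1+\eta$, with $\norm{\eta}_\infty\to0$ as $\norm{Q}_{L^1}\to0$. It satisfies
\[
\eta\int_0^1\frac{{\rm d}\tau}{u_1+\tau\eta}+\kappa_1(W+Q)*\eta-a=-Q*D
\]
for some $a\in\R$. With the integral regarded as a coefficient, the left side is a small perturbation of the invertible operator~\eqref{eq:lin}. Hence $\norm{\eta}\le C\norm{Q*D}$. There is therefore a fixed $t>0$ such that, for each $Q$ admissible in $\omega_D(\delta)$, the kernel $tQ$ yields a competitor at distance at most $\delta$. Thus $\omega(\delta)\ge t\,\omega_D(\delta)$.
\end{proof}

\subsection{Recovery is H\"older stable for Gaussian potentials}

To evaluate $\omega_D$, we need the size of the smallest Fourier coefficients of $D$. Let $\alpha>d/2$ and
\begin{equation}\label{eq:gauss}
V=\sum_{k\ne0}|k|^{-\alpha}g_ke_k ,
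\end{equation}
where the $g_k$ are standard complex Gaussian variables, independent apart from the relation $g_{-k}=\overline{g_k}$. This function is almost surely continuous, by Kolmogorov's criterion. Its law has full support in the space $X$ of all potentials, with the uniform norm.

\begin{theorem}\label{thm:holder}
Let $W$ be any kernel, let $V$ be given by Equation~\eqref{eq:gauss}, and put $\gamma=\alpha+d/2$. Almost surely, every pair of steady states at strengths $\kappa_1,\kappa_2$ with $D\ne0$ has the following properties.
\begin{enumerate}[(i)]
\item \textbf{Size of the smallest modes.} For some $c>0$, depending on $V$ and on the pair,
\[
|\wh D(k)|\ge\frac{c\,|k|^{-\gamma}}{\log(2+|k|)}\quad\text{for all }k\ne0,\qquad\text{whereas}\qquad\liminf_{|k|\to\infty}|k|^\gamma|\wh D(k)|=0 .
\]
\item \textbf{Sharp H\"older stability.} The bound $\omega(\delta)=O(\delta^\theta)$ holds as $\delta\to0$ if and only if
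\[
\theta<\frac{\beta}{\beta+\alpha+d/2}.
\]
\end{enumerate}
\end{theorem}

The threshold is the same for every true kernel, and the same for one unknown function as for two. Rougher potentials give better stability. The coefficients of $V$ have typical size $|k|^{-\alpha}$, and the further loss of $d/2$ comes from rare modes at which $D$ nearly vanishes. Irregular small multipliers play a comparable role in the linear boxcar problem of Johnstone and Raimondo~\cite{JR}.

\begin{proof}
By Lemma~\ref{lem:nondeg} and Theorem~\ref{thm:main}, almost surely all the profiles are nondegenerate, and $\wh D(k)\ne0$ for every $k\ne0$ whenever $D\ne0$. Near any nondegenerate triple $(V_0,u_1,u_2)$ with $D_0\ne0$, the triples form an analytic graph over a ball $U$ centred at $V_0$. We choose $U$ below, and let $U'$ be the concentric ball of half the radius. By separability, countably many of the graphs over the balls $U'$ cover all such triples. It therefore suffices to prove~(i) on one graph, for almost every $V\in U'$.

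\medskip\noindent\emph{Step 1: one mode of $V$ controls one mode of $D$.}
Choose $p\in\Z^d$ with $b:=-\wh D_0(p)\ne0$, and put $\xi_k(z)=ze_{k-p}+\bar ze_{p-k}$ for $z\in\mathbb C$. By Equation~\eqref{eq:R}, $D'(V_0)$ is multiplication by $-D_0$ plus a compact operator on $L^2$, and $D'(V)$ is continuous in operator norm. Moreover,
\[
\wh{D_0\xi_k(z)}(l)=z\wh D_0(l-k+p)+\bar z\wh D_0(l+k-p).
\]
We can thus choose $U$ and an integer $n_0>2|p|$ so that, for $V\in U$ and $|k|\ge n_0$, the function $f=D'(V)\xi_k(z)$ satisfies
\begin{equation}\label{eq:control}
|\wh f(k)-bz|\le\tfrac14|bz|,\qquad|\wh f(l)|\le\tfrac14|bz|\quad\text{whenever }|k-l|,|k+l|\ge n_0 .
\end{equation}

\medskip\noindent\emph{Step 2: small coefficients are unlikely.}
Condition on all coefficients of $V$ except $z=\wh V(k-p)$ and its conjugate. Write $V(z)$ for the resulting potential and $F(z)$ for $\wh D(k)$. The set $\{z:V(z)\in U\}$ is convex, so on this set~\eqref{eq:control} gives
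\begin{equation}\label{eq:lip}
|F(z)-F(z')-b(z-z')|\le\tfrac14|b|\,|z-z'| .
\end{equation}
Hence $\{|F|\le t\}$ has diameter at most $Ct$. The density of $z$ is at most $C|k|^{2\alpha}$, and so
\begin{equation}\label{eq:one}
\PP\bigl(V\in U,\ |\wh D(k)|\le t\bigr)\le Ct^2|k|^{2\alpha}.
\end{equation}
Suppose also that $|l|,|k-l|,|k+l|\ge n_0$, and free both $\wh V(k-p)$ and $\wh V(l-p)$. By~\eqref{eq:control}, the map from these two independent variables to $(\wh D(k),\wh D(l))$ differs from $b$ times the identity by a map that is $|b|/2$-Lipschitz in the maximum norm. The same argument gives
\begin{equation}\label{eq:two}
\PP\bigl(V\in U,\ |\wh D(k)|\le t,\ |\wh D(l)|\le t\bigr)\le Ct^4|k|^{2\alpha}|l|^{2\alpha}.
\end{equation}

With $t=|k|^{-\gamma}/\log(2+|k|)$, the right side of~\eqref{eq:one} is summable over $k$. The Borel--Cantelli lemma gives the lower bound in~(i) for all large $k$. It holds at the finitely many remaining modes after decreasing $c$, because none of them vanishes.

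\medskip\noindent\emph{Step 3: small coefficients do occur.}
We use a localised second-moment argument. Fix $\varepsilon\in(0,1]$, and for large integers $N$ put
\[
I_N=n_0\Z^d\cap[N,2N]^d,\qquad t_N=\varepsilon N^{-\gamma},\qquad\nu_N=\sum_{k\in I_N}\one_{H_k},
\]
where $H_k$ is the event that $V\in U$ and $|\wh D(k)|\le t_N$. The size of $I_N$ is comparable to $N^d$. Equations~\eqref{eq:one} and~\eqref{eq:two} therefore give
\begin{equation}\label{eq:second}
\sup_N\EE\nu_N^2<\infty .
\end{equation}

For $s=\alpha-d/2$, let $B$ be the Besov space $B^s_{2,\infty}(\T)$, with the norm
\[
\norm{f}_B=\norm{f}+\sup_{n\ge1}n^s\Bigl(\sum_{|k|\ge n}|\wh f(k)|^2\Bigr)^{1/2}.
\]
The strong law of large numbers gives $\sum_{|k|\le n}|g_k|^2=O(n^d)$, so $V\in B$ almost surely. Then $D\in B$, by Lemma~\ref{lem:besov}. Hence the sets
\[
\Omega_K=\{V\in U':\ \norm{V}_B+\norm{D}_B\le K\},\qquad K\in\mathbb N,
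\]
exhaust $U'$ up to a null set. On $\Omega_K$, the sum of $|\wh V(k-p)|^2+|\wh D(k)|^2$ over $I_N$ is at most $CK^2N^{d-2\alpha}$. There is therefore $K'=K'(K)$ such that, at each point of $\Omega_K$, the event
\[
G_k=\bigl\{V\in U':\ |\wh V(k-p)|+|\wh D(k)|\le K'N^{-\alpha}\bigr\}
\]
holds for at least half of the modes $k\in I_N$.

Let $\chi\ge0$ be a bounded Lipschitz function on $X$ that vanishes outside $U'$. Fix $k\in I_N$, condition as in Step~2, and suppose that $V(z_0)\in G_k$. For large $N$, every $z$ within $O(N^{-\alpha})$ of $z_0$ has $V(z)\in U$. By~\eqref{eq:lip}, the map $z\mapsto z-F(z)/b$ is a contraction of the closed disc of radius $2K'N^{-\alpha}/|b|$ about $z_0$ into itself. Thus $F$ has a zero $z_*$ in that disc.

On the disc of radius $t_N/(2|b|)$ about $z_*$, we have
\[
|F(z)|\le t_N,\qquad|z|\le CN^{-\alpha},\qquad\chi(V(z))\ge\chi(V(z_0))-C_\chi N^{-\alpha}.
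\]
The density of $z$ on this disc is at least a constant times $N^{2\alpha}$. The disc thus has conditional probability at least $c_1N^{-d}$, where $c_1>0$ is independent of $N$, $k$ and $\chi$. Consequently,
\[
\EE[\chi\one_{H_k}\mid\text{other coefficients}]\ge c_1N^{-d}\bigl((\chi\one_{G_k})(V(z_0))-C_\chi N^{-\alpha}\bigr).
\]
This inequality is trivial if $V(z_0)\notin G_k$, so it holds for all $z_0$. We average over $z_0$ and the other coefficients, and sum over $k\in I_N$. For some $c_2>0$ independent of $\chi$, we obtain
\begin{equation}\label{eq:first}
\liminf_{N\to\infty}\EE[\chi\nu_N]\ge c_2\,\EE[\chi\one_{\Omega_K}].
\end{equation}

The indicator of any Borel subset of $U'$ is an $L^2(\PP)$ limit of such functions $\chi$. By~\eqref{eq:second}, it also satisfies~\eqref{eq:first}. Apply this to $\{V\in U':\nu_N=0\text{ for all }N\ge N_1\}$. The left side of~\eqref{eq:first} vanishes, so this set meets each $\Omega_K$ in a null set, and is itself null. Thus, almost surely on $U'$, we have $\nu_N\ge1$ for infinitely many $N$, and hence
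\[
\liminf_{|k|\to\infty}|k|^\gamma|\wh D(k)|\le(2\sqrt d)^\gamma\varepsilon .
\]
Letting $\varepsilon\to0$ along a sequence completes the proof of~(i).

\medskip\noindent\emph{Step 4: the H\"older exponent.}
By Proposition~\ref{prop:modulus}, it suffices to consider $\omega_D$. For any $\gamma'>\gamma$, part~(i) gives $\norm{Q}_{H^{-\gamma'}}\le C\norm{Q*D}$. H\"older's inequality yields
\[
\norm{Q}\le\norm{Q}_{H^{-\gamma'}}^{\beta/(\beta+\gamma')}\norm{Q}_{H^\beta}^{\gamma'/(\beta+\gamma')},
\]
so $\omega_D(\delta)\le C\delta^{\beta/(\beta+\gamma')}$. This covers every $\theta<\beta/(\beta+\gamma)$.

Conversely, take a sequence of modes with $|k|\to\infty$ and $|k|^\gamma|\wh D(k)|\to0$. Put $\delta_k=M|k|^{-\beta}|\wh D(k)|$. The kernel $Q=\sqrt2M|k|^{-\beta}\cos(2\pi k\cdot x)$ shows that $\omega_D(\delta_k)\ge M|k|^{-\beta}$, whereas $\delta_k^{\beta/(\beta+\gamma)}=o(|k|^{-\beta})$. The bound therefore fails at the threshold, and hence above it.
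\end{proof}

\section{Discussion}

We have shown that the spectral hypotheses in the identifiability theorem of~\cite{LSLCB} are generic properties of the equation. Whatever the kernel, a generic environment makes every profile, and every pair of distinct profiles at a common strength, informative at all frequencies. When only one equilibrium is available, a second experiment at another strength serves the same purpose. By Equation~\eqref{eq:m}, changing the total mass has the same effect.

These results bear on experimental design. With exact data and a generic potential, it does not matter which equilibria are observed at the prescribed strengths. With inexact data, the choice enters through the numbers $|\wh D(k)|$. For Gaussian potentials it affects the constant in the error bound but not the H\"older threshold. Nearby points on one branch have small $D$, which is consistent with the poor recovery reported for such pairs in~\cite[Section 5.3]{LSLCB}.

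Some questions are not settled here. Theorem~\ref{thm:even} concerns even profiles, and we do not know whether it extends to all profiles. The exceptional sets in Theorems~\ref{thm:strengths}(i) and~\ref{thm:holder} depend on the strengths, unlike that in Theorem~\ref{thm:main}. Our stability results concern worst-case errors in $L^2$, with constants that depend on the true model. Statistical rates under discrete sampling and random noise would require further analysis.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bfseries Supplementary Information}\end{center}

\section{Generic properties of analytic equations}\label{sup:generic}

This section contains the proofs of the two lemmas of Section~\ref{sec:model}. They use Lyapunov--Schmidt reduction and the classical decomposition of an analytic zero set by order of vanishing.

\begin{proof}[Proof of Lemma~\ref{lem:select}]
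(a) Let $g$ be analytic on a ball and not identically zero. Its zero set is nowhere dense, by the identity theorem. Given a Gaussian measure with full support, choose nonzero Cameron--Martin vectors $\xi_1,\xi_2,\dots$ whose span is dense in $Z$. At each zero of $g$, some iterated derivative in these directions is nonzero. The zero set is thus covered by countably many Borel sets $\{h=0,\ \partial_{\xi_i}h\ne0\}$, where $h$ is $g$ or one of these derivatives. Such a set meets every line parallel to $\xi_i$ in a countable set. The conditional laws on these lines are nondegenerate Gaussians, so the set is null.

(b) Near each zero of $F$, analytic Lyapunov--Schmidt reduction~\cite{BT} replaces the equation by finitely many analytic equations in finitely many unknowns, with the same parameter $z$. Countably many such neighbourhoods cover the zero set. We may therefore assume that $Z_1=\R^n$ and $Z_2=\R^r$. Suppose that there is no analytic solution on any ball. We show by induction on $n$ that the projection of the zero set to $Z$ is thin.

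If $n=0$, cover $O$ by countably many balls contained in it. The map $F$ is not identically zero on any of them, so its zero set is thin.

If $n\ge1$, a countable covering reduces the problem to the case where $O$ is a product of balls. Let $y_0$ be the centre of the first factor, and consider a zero $(y,z)$ of $F$. If $F(\cdot,z)\equiv0$, then $F(y_0,z)=0$, and such $z$ form a thin set by the case $n=0$. Otherwise, there are a $y$-derivative $h$ of a component of $F$, possibly of order zero, and an index $j$ such that
\[
h(y,z)=0,\qquad\partial_{y_j}h(y,z)\ne0 .
\]
There are countably many choices of $(h,j)$. By the implicit function theorem, each of these sets is covered by countably many analytic graphs, which express $y_j$ in terms of $z$ and the other $n-1$ coordinates. Substituting a graph into $F$ gives a system in $n-1$ unknowns. It has no analytic solution on a ball, since any such solution would solve the original system. The induction hypothesis completes the proof.
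\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nondeg}]
By~\eqref{eq:reg}, null vectors of~\eqref{eq:lin} are continuous. Apply Lemma~\ref{lem:select} to the system formed by Equation~\eqref{eq:ss}, the mass constraint, and their linearisations with an additional unknown $(\eta,a)\ne0$. Its derivative is block triangular with Fredholm diagonal blocks. Suppose that it has an analytic solution on a ball. Differentiating Equation~\eqref{eq:ss} shows that the range of~\eqref{eq:lin} contains $X$. This range also contains the constants and is closed. The operator is thus surjective, and hence injective, contrary to $(\eta,a)\ne0$.
\end{proof}

\section{Analytical properties of steady states}

\subsection{Regularity}

Let $s>0$ and $B=B^s_{2,\infty}(\T)$. We use the standard composition estimate: for each $r>0$ there is $C_r$ such that
\begin{equation}\label{eq:moser}
\norm{e^f}_B\le C_r(1+\norm{f}_B)\qquad\text{whenever }f\in B\text{ and }\norm{f}_\infty\le r .
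\end{equation}
This is~\cite[Theorem 2.87]{BCD} applied to $t\mapsto e^t-1$. The periodic version follows by a smooth cut-off.

\begin{lemma}\label{lem:besov}
If a potential $V$ belongs to $B$, then so does every steady state, for every kernel and strength.
\end{lemma}

\begin{proof}
Let $b=\norm{u}_\infty$. Write $\kappa W=W_0+W_1$, where $W_0$ is a trigonometric polynomial and $\norm{W_1}_{L^1}\le\varepsilon$. By Equation~\eqref{eq:ss}, the function $g=\log u+W_1*u$ differs from $-V$ by a trigonometric polynomial, so $g\in B$. Consider
\[
\Gamma w=\exp(g-W_1*w)=u\exp\bigl(W_1*(u-w)\bigr).
\]
For small $\varepsilon$, this is a contraction of $\{w\in\cC:\norm{w}_\infty\le2b\}$ into itself, with fixed point $u$. On this set, $\norm{g-W_1*w}_\infty\le r:=\norm{\log u}_\infty+1$. By~\eqref{eq:moser}, the iterates $w_n=\Gamma^n0$ satisfy
\[
\norm{w_{n+1}}_B\le C_r\bigl(1+\norm{g}_B+\varepsilon\norm{w_n}_B\bigr).
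\]
Since $r$ is independent of $\varepsilon$, we may assume that $C_r\varepsilon<1$. The iterates are then bounded in $B$ and converge uniformly to $u$. Passing to the limit in each Fourier tail gives $u\in B$.
\end{proof}

\subsection{Exponentials of trigonometric polynomials}

\begin{lemma}\label{lem:exp}
If $h$ is a nonconstant real trigonometric polynomial and $q_1,q_2$ are trigonometric polynomials with $q_2=q_1e^h$, then $q_1=q_2=0$.
\end{lemma}

\begin{proof}
Otherwise both are nonzero. Choose $j$ with $\partial_jh\ne0$. Differentiation gives
\[
q_1\partial_jq_2-q_2\partial_jq_1=q_1q_2\,\partial_jh .
\]
Let $\deg$ denote the highest power of $e^{2\pi ix_j}$ that occurs in a nonzero trigonometric polynomial. It is additive under products, and $\deg\partial_jh\ge1$ because $h$ is real. The right side therefore contains a power above $\deg q_1+\deg q_2$, while the left side does not.
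\end{proof}

\subsection{Exceptional pairs can persist under perturbation}

\begin{proposition}\label{prop:sharp}
For $W=\cos(2\pi x_1)$, there is a nonempty open set of $V\in X$ for which some pair of distinct points of the bifurcation diagram fails to identify $(W,V)$.
\end{proposition}

\begin{proof}
Take $V_0=W$. The implicit function theorem at $\kappa=0$ gives nondegenerate steady states $u_\kappa$ for small $\kappa$, with $W*u_\kappa\ne0$. For $\kappa>0$, write $m_\kappa=\kappa u_\kappa=we^{h_\kappa}$, where $w=e^{-V_0}$. Then $h_\kappa$ belongs to the span of $1$, $\cos(2\pi x_1)$ and $\sin(2\pi x_1)$, and solves the three-dimensional system
\begin{equation}\label{eq:finite}
h-\int h+W*(we^h)=0,\qquad\int we^h=\kappa .
\end{equation}
Its Jacobian is invertible, by nondegeneracy.

Choose small $\kappa_1\ne\kappa_2$ with $W*m_{\kappa_1}\ne W*m_{\kappa_2}$, so that $h_{\kappa_1}-h_{\kappa_2}$ is not constant. Let a dot denote differentiation in $\kappa$. The function $\dot h_\kappa$ is not constant, since otherwise $\dot m_\kappa=u_\kappa$ and $W*\dot m_\kappa=0$. As $\dot m_\kappa=\dot h_\kappa m_\kappa$, Lemma~\ref{lem:exp} shows that
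\[
m_{\kappa_1}-m_{\kappa_2},\qquad\dot m_{\kappa_1},\qquad\dot m_{\kappa_2}
\]
are linearly independent. We can therefore choose a complex trigonometric polynomial $q$, with $\norm{q}_\infty<1/2$, such that $z(\kappa)=\int qm_\kappa$ has $z(\kappa_1)=z(\kappa_2)$ and has $\dot z(\kappa_1),\dot z(\kappa_2)$ linearly independent over $\R$.

Now replace $w$ by the positive weight $w(1+qe_k+\bar qe_{-k})$, which is proportional to $e^{-V}$ for a potential $V$. As $|k|\to\infty$, the Riemann--Lebesgue lemma shows that the modified system~\eqref{eq:finite} converges to the original one, locally uniformly together with its derivatives. Its solutions near $\kappa_1$ and $\kappa_2$ thus converge to $h_\kappa$ in $C^1$. By the same lemma, the $k$th Fourier coefficient of the modified density converges to $z(\kappa)$ in $C^1$.

For a fixed large $k$, the two arcs traced by this coefficient therefore cross transversally. The crossing persists under uniformly small changes of $V$, and at the crossing $\wh D(k)=0$. Since $X$ embeds continuously and densely in the space of potentials, the result follows from~\eqref{eq:crit}.
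\end{proof}

\end{document}
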